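# MINIMAL SOLUTIONS ON WEAKLY COMPACT CONVEX SETS FOR CONSISTENT LIPSCHITZ VARIABLE ORDERINGS WITH WELL-BASED CONES: EXISTENCE, SELECTION AND CONNECTEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable ordering structures in a Banach space whose cones are closed and convex, have bounded bases, and depend on the point in a Lipschitz way on bounded sets. The cones may have empty interior, and domination may have cycles. Such a structure is called consistent if minimal elements are always nondominated. We prove that it is consistent if and only if every nonempty weakly compact convex set has a nonempty, norm connected set of minimal elements. In that case the super minimal elements form a path connected, norm dense subset of the minimal ones. They can also be selected continuously along compact, uniformly Lipschitz families of consistent structures.

**Keywords:** Variable ordering structure, nondominated solution, super efficiency, connectedness, continuous selection, Ekeland's variational principle.

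**MSC(2010):** Primary: 90C29; Secondary: 90C48, 90C46, 46B22.

## 1. Introduction and preliminaries

The purpose of this paper is to extend the basic theory of efficient points of convex sets to variable ordering structures that need not be transitive. Such structures go back to Yu [21]; see [11] for an overview. Soleimani and Tammer [18] compared the resulting solution concepts and derived multiplier rules for approximate solutions. Their rules start from a given approximate solution and keep the ordering set frozen at that point. In [18, Remark 3.10] they use an inclusion between ordering sets to pass from minimal to nondominated solutions. We call an ordering map *consistent* when this passage is always possible. For Lipschitz maps whose cones have bounded bases, we show that consistency produces exact solutions of convex problems and controls the topology of the solution set.

For a fixed cone, the relevant results are classical. Borwein [5] proved the existence of efficient points under weak compactness. Petschke [16] and Borwein and Zhuang [6] extended the density theorem of Arrow, Barankin and Blackwell [1] to weakly compact convex sets and cones with bounded bases. For connectedness, see Zheng [22].

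The existence arguments known to us for variable cones in infinite dimensions are of two kinds. Variational principles, as in [2, 3], impose conditions on the ordering sets that play the role of transitivity. Fixed point and intersection arguments, as in [7, 8], need norm compactness or some continuity in the weak topology. When the cones are half-spaces, consistency is pseudomonotonicity, and Minty's argument dispenses with weak continuity [20]. That argument does not extend to general cones, because the complement of a cone is usually neither convex nor weakly closed. A similar obstacle arises for relaxed one-sided Lipschitz inclusions [17].

Our main result is Theorem 3.5. For a compact, uniformly Lipschitz family of consistent ordering maps with well-based cones, it gives a norm continuous selection of super minimal elements of any nonempty weakly compact convex set. Existence is the case of a single parameter, and path connectedness is the case of an interval. In Section 4 we prove density, show that consistency is also necessary for connectedness, and obtain an exact multiplier rule. We do not assume that the cones have interior points or a common strictly positive functional.

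The proof uses several known ideas. We enlarge the cones in the spirit of Henig [13], and we move toward a best response, as in the dynamics of stable games [14]. We remove small slices from a convex set, as in the games of Deville and Matheron [9]. Finally, we correct an approximate solution by a perturbed problem with a frozen cone, as in [18]. The main difficulty is that enlarged cones are no longer consistent. We restore the needed monotonicity near one slice at a time, by letting the enlargement decay exponentially as the point improves.

All spaces are real, and topological terms refer to the norm unless stated otherwise. The closed unit ball of a Banach space $Y$ is $B_Y$, and $t^+=\max\{t,0\}$. A closed convex cone $C\subset Y$ is *well-based* if there are $a\in B_{Y^*}$ and $r\in(0,1]$ such that
$$a(d)\ge r\|d\|\qquad\text{for all } d\in C.$$
For $C\ne\{0\}$ this means that $C$ has a bounded base. Such cones are pointed. Examples are Bishop–Phelps cones, the positive cone of $L^1$, and all closed pointed convex cones in finite dimensions. We measure the distance between closed convex cones by
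$$\Delta(C,C')=\sup_{w\in B_Y}\big|\operatorname{dist}(w,C)-\operatorname{dist}(w,C')\big|.$$
Up to a factor of $2$, this is the Hausdorff distance between $C\cap B_Y$ and $C'\cap B_Y$.

We use the following two theorems.

**Theorem 1.1** (Ekeland [10]). *Let $J$ be a continuous function, bounded from below, on a nonempty complete metric space $(\mathcal M,d)$, and let $\gamma>0$. Then there is $y\in\mathcal M$ such that $J(y')\ge J(y)-\gamma\, d(y,y')$ for all $y'\in\mathcal M$.*

**Theorem 1.2** (Troyanski [19]). *Let $Q$ be a nonempty weakly compact convex subset of a Banach space.*

(a) *The closed linear span of $Q$ has an equivalent locally uniformly rotund norm $|\cdot|$. That is, $2|z_n|^2+2|z|^2-|z_n+z|^2\to0$ implies $z_n\to z$.*

(b) *The set $Q$ has a denting point $v$. That is, $v\in Q$ and $v\notin\operatorname{cl}\operatorname{conv}\{z\in Q:\|z-v\|\ge\rho\}$ for every $\rho>0$.*

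## 2. Solution concepts and consistent variable ordering structures

We work under the following assumptions.

**(A)** $Y$ is a Banach space, and $P\subset Y$ is nonempty, convex and weakly compact.

**(B)** The values of $C:Y\rightrightarrows Y$ are closed convex well-based cones, and $C$ is Lipschitz with respect to $\Delta$ on bounded subsets of $Y$.

The functional $a$ and the constant $r$ of the cone $C(y)$ may depend on $y$, and no uniformity is required of them. We formulate the solution concepts in the objective space and return to objective functions in Theorem 4.3.

**Definition 2.1.** Let $E\subset Y$ and $y\in E$.

(a) The element $y$ is *minimal* if $E\cap(y-C(y))=\{y\}$.

(b) It is *nondominated* if there is no $z\in E\setminus\{y\}$ with $y\in z+C(z)$.

(c) It is *super minimal with constant* $\alpha>0$ if
$$\operatorname{dist}(y-z,C(y))\ge\alpha\|y-z\|\qquad\text{for all } z\in E.$$

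These elements form the sets $\mathrm M(E,C)$, $\mathrm{ND}(E,C)$ and $\mathrm S_\alpha(E,C)$, respectively. We put $\mathrm S(E,C)=\bigcup_{\alpha>0}\mathrm S_\alpha(E,C)$. Clearly $\mathrm S(E,C)\subset\mathrm M(E,C)$. Parts (a) and (b) are the exact versions of the concepts in [18]. Part (c) is super efficiency [6] with respect to the cone at the point itself.

**Definition 2.2.** The map $C$ is *consistent* if, for all $y,d\in Y$,
$$d\in C(y)\ \Longrightarrow\ d\in C(y+d).$$

Since the values are cones, $d\in C(y)$ then implies $d\in C(y+td)$ for all $t\ge0$. Thus a deterioration remains a deterioration along its own ray. No inclusion between two different cones is required.

**Proposition 2.3.** *Let* (A) *and* (B) *hold.*

(a) *The map $C$ is consistent if and only if $\mathrm M(E,C)\subset\mathrm{ND}(E,C)$ for all $E\subset Y$.*

(b) *An element $y\in P$ is super minimal if and only if it minimizes over $P$ some $v^*\in Y^*$ that satisfies $v^*(d)\ge\|d\|$ for all $d\in C(y)$.*

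*Proof.* (a) If $C$ is consistent, then $y\in z+C(z)$ implies $z\in y-C(y)$, which gives the inclusion. If $d\in C(y)\setminus C(y+d)$, then $y+d$ is minimal but dominated in $\{y,y+d\}$.

(b) This is the characterization in [6]; we include the short argument. The function $\delta(w)=\operatorname{dist}(w,-C(y))$ is continuous and sublinear. Let $y\in\mathrm S_\alpha(P,C)$, and take $a$ and $r$ for the cone $C(y)$. Then $0$ minimizes $a+\delta/\alpha$ over $P-y$. By the convex sum rule, there is $a'\in Y^*$ with $a'\le\delta/\alpha$ such that $a+a'\ge0$ on $P-y$. Since $a'\ge0$ on $C(y)$, we may take $v^*=(a+a')/r$.

Conversely, the function $v^*(w)+\|w\|$ is nonpositive on $-C(y)$. It is therefore at most $(\|v^*\|+1)\delta(w)$ everywhere. Apply this to $w\in P-y$. $\square$

The next example provides a large class of consistent maps.

**Example 2.4.** Let $Z$ be a Banach space, $Y=Z\times\mathbb R$, $D\subset Z$ a closed convex cone, and $\mu>0$. Let $A:Z\rightrightarrows Z^*$ have nonempty bounded values and be Lipschitz, with constant $L_A$, for the Hausdorff distance. Put
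$$C(q,s)=\{(h,t)\in D\times\mathbb R:\ t+m(h)\ge\mu\|h\|\ \text{ for all } m\in A(q)\}.$$
Any functional $(m,1)$ with $m\in A(q)$ shows, after normalization, that this cone is well-based. If $(h,t)\in C(q,s)$, then $(h,t+L_A\|q-q'\|\|h\|)\in C(q',s')$. Hence (B) holds. The cones have empty interior whenever $D$ does.

This map is consistent if, for all $q,h\in Z$ and $m'\in A(q+h)$, some $m\in A(q)$ satisfies $(m'-m)(h)\ge0$. The condition holds for monotone $A$. In Hilbert space it also holds for $A=I-G$, where $G$ is a set-valued nonexpansive map with closed bounded convex values.

Three special cases, all with $D=Z$, show that convexity, weak compactness and consistency cannot be omitted from our existence theorem.

**Example 2.5.** (a) Let $Z$ be the Euclidean plane, $A$ the counterclockwise rotation by $\pi/2$, and $\mu=1/3$. Then $C$ is consistent. Let $q_1,q_2,q_3$ be equally spaced counterclockwise on the unit circle, with indices taken modulo $3$. We have
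$$\langle Aq_i,q_{i+1}-q_i\rangle=\tfrac12\|q_{i+1}-q_i\|.$$
So the points $(q_i,0)$ dominate one another cyclically. This three-point set has no minimal and no nondominated element. In particular, consistency does not imply transitivity.

(b) Let $Z=\ell^1$, $\mu=1/3$, and let $A$ be the skew operator of Gossez [12],
$$(Aq)_n=\sum_{j>n}q_j-\sum_{j<n}q_j.$$
Again $C$ is consistent. For every probability vector $q$ we have $\langle Aq,q-e_n\rangle\to1$ and $\|q-e_n\|\le2$. Hence the closed bounded convex set of all such points $(q,0)$ has no minimal element. For a fixed well-based cone, in contrast, every nonempty closed bounded set has one [4].

(c) Let $Z=\ell^2$. By [15], there is a Lipschitz map $G:B_Z\to B_Z$ with $\mu:=\inf_{q\in B_Z}\|q-Gq\|>0$. Extend $G$ to $Z$ using the radial retraction, and put $A=I-G$. Then $(q-Gq,0)\in C(q,0)$ for all $q\in B_Z$. So $B_Z\times\{0\}$ has no minimal element, although (A) and (B) hold.

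## 3. Existence and continuous selection of super minimal elements

Throughout this section we suppose (A) and the following parametric assumption.

**(C)** $T$ is a nonempty compact Hausdorff space. For each $p\in T$, the map $C_p$ is consistent and satisfies (B), with Lipschitz constants independent of $p$. For each $y\in Y$, the map $p\mapsto C_p(y)$ is $\Delta$-continuous.

Multiplying the norm by a constant, we assume that $\operatorname{diam}P\le1$. This does not change the sets $\mathrm S_\alpha$. Let $L$ be a common Lipschitz constant of the maps $C_p$ on $P+B_Y$. By Theorem 1.2, we fix a locally uniformly rotund norm $|\cdot|$ on the closed span of $P$, with $\|\cdot\|\le|\cdot|\le c\|\cdot\|$.

Our scalarizing functionals are
$$\delta_p(y,w)=\operatorname{dist}(w,-C_p(y)),\qquad g_p(y,z)=\delta_p(y,z-y).$$
The function $\delta_p(y,\cdot)$ is sublinear. On $P\times P$, the function $g_p$ is convex and $1$-Lipschitz in $z$, and $(L+1)$-Lipschitz in $y$. It is continuous in $(p,y)$, uniformly with respect to $z$.

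**Lemma 3.1.** (a) *For $p\in T$, $y,z\in P$ and $t\in[0,1]$,*
$$g_p\big(y+t(z-y),z\big)\ge(1-t)\,e^{-Lt\|z-y\|}\,g_p(y,z).\tag{3.1}$$

(b) *For each $v\in P$ there are $r\in(0,1]$, $\rho>0$ and a norm continuous map $p\mapsto a_p\in B_{Y^*}$ such that*
$$a_p(w)+r\|w\|\le2\,\delta_p(y,w)\qquad\text{for all } w\in Y\tag{3.2}$$
*whenever $p\in T$, $y\in P$ and $\|y-v\|\le\rho$.*

*Proof.* (a) Put $w=z-y$, and take $w'\in-C_p(y+tw)$ with $\|w-w'\|\le\|w\|$. Consistency gives $w'\in-C_p(y+t(w-w'))$. Hence
$$\delta_p(y,w)\le\delta_p\big(y+t(w-w'),w\big)+Lt\|w-w'\|\|w\|\le(1+Lt\|w\|)\|w-w'\|.$$
Taking the infimum over $w'$ yields $\delta_p(y,w)\le e^{Lt\|w\|}\delta_p(y+tw,w)$. Since $z-(y+tw)=(1-t)w$, inequality (3.1) follows.

(b) Fix $p$, and take $a$ and $r_p$ for the well-based cone $C_p(v)$. The function $a(w)+r_p\|w\|$ is $2$-Lipschitz and nonpositive on $-C_p(v)$. So it is at most $2\delta_p(v,w)$. By continuity,
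$$a(w)+\tfrac12r_p\|w\|\le2\delta_{p'}(y,w)$$
for all $w$ and all $(p',y)$ in a neighborhood of $(p,v)$. Now take a finite subcover of $T$ and combine the functionals by a partition of unity. $\square$

**Lemma 3.2.** *Let $W\subset P$ be nonempty, closed and convex, and let $\kappa>0$. Let $\psi_s:W\to\mathbb R$ be bounded continuous convex functions, and let $c_s$ be points of the closed span of $P$. Suppose that $c_s$, and $\psi_s$ in the supremum norm, depend continuously on a parameter $s$. Then $H_s=\psi_s+\kappa|\cdot-c_s|^2$ has a unique minimizer on $W$, and this minimizer is continuous in $s$.*

*Proof.* A minimizer $z$ exists by weak compactness. For $z'\in W$, the inequality $H_s(z)\le H_s((z+z')/2)$ and the convexity of $\psi_s$ give
$$\tfrac\kappa2\Big(2|z'-c_s|^2+2|z-c_s|^2-|z'+z-2c_s|^2\Big)\le H_s(z')-H_s(z).$$
Thus every minimizing sequence converges to $z$. Since $H_s$ is continuous in $s$ for the supremum norm, both assertions follow. $\square$

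The next lemma turns an approximately super minimal element into an exact one. The error $\varepsilon$ must be small compared with $\alpha^2$.

**Lemma 3.3.** *Let $W\subset P$ be closed and convex, $p\in T$ and $y\in W$. Suppose that (3.2) holds at $(p,y)$ with $a_p\in B_{Y^*}$. Let $\alpha\in(0,1]$ and $\varepsilon>0$ satisfy $12(c+L)\sqrt\varepsilon\le\alpha r$ and*
$$g_p(y,z)\ge\alpha\|z-y\|-\varepsilon\qquad\text{for all } z\in W.$$
*Let $\hat y$ be the minimizer over $z\in W$ of*
$$g_p(y,z)+\alpha\,a_p(z-y)+|z-y|^2.$$
*Then $\|\hat y-y\|\le\sqrt\varepsilon$ and $\hat y\in\mathrm S_{\alpha r/4}(W,C_p)$. If $y\in\mathrm S_\alpha(W,C_p)$, then $\hat y=y$.*

*Proof.* The sum of the first two terms vanishes at $y$ and is at least $-\varepsilon$ on $W$. It is nonnegative if $y\in\mathrm S_\alpha(W,C_p)$. This proves the distance estimate and the last assertion.

Let $w\in W-\hat y$. Compare the values at $\hat y$ and $\hat y+tw$, use the sublinearity of $\delta_p(y,\cdot)$, and let $t\downarrow0$. This gives
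$$\delta_p(y,w)+\alpha\,a_p(w)\ge-2c\sqrt\varepsilon\,\|w\|.$$
By (3.2), we obtain $3\delta_p(y,w)\ge(\alpha r-2c\sqrt\varepsilon)\|w\|$. Consequently,
$$\delta_p(\hat y,w)\ge\Big(\frac{\alpha r}3-(c+L)\sqrt\varepsilon\Big)\|w\|\ge\frac{\alpha r}4\|w\|.\qquad\square$$

We now construct such approximate solutions inside a prescribed half-space. It is essential that the constant $\alpha'$ below does not depend on $\varepsilon$.

**Proposition 3.4.** *Let $W\subset P$ be nonempty, closed and convex, and let $\alpha,r\in(0,1]$ and $K\ge0$. Let $x_p\in P$, $a_p\in B_{Y^*}$ and continuous affine functions $\ell_p$ on $Y$ depend norm continuously on $p\in T$. Put $u_p=a_p+K\operatorname{dist}(\cdot,W)$. Suppose that, for every $p$,*
$$u_p(z)-u_p(y)+r\|z-y\|\le2g_p(y,z)\quad\text{if } y\in P,\ \ell_p(y)>0,\ z\in W,\tag{3.3}$$
$$\ell_p(z)\ge2\quad\text{if } z\in P,\ g_p(x_p,z)\le\alpha.\tag{3.4}$$
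*Then there is $\alpha'\in(0,\alpha]$ with the following property. For each $\varepsilon\in(0,1)$ there is a continuous map $p\mapsto y_p\in P$ such that, for every $p$:*

(a) $g_p(y_p,z)\ge\alpha'\|z-y_p\|-\varepsilon$ *for all* $z\in W$;

(b) $\ell_p(y_p)\ge1/2$;

(c) $y_p=x_p$ *whenever* $x_p\in\mathrm S_\alpha(P,C_p)$.

*Proof.* Choose $b\ge2$ that bounds the Lipschitz constants of all $\ell_p$ and $u_p$, their absolute values on $P$, and $|z|^2$ for $z\in P$.

*Step 1: a weighted scalarization.* Put
$$\Lambda_p(y)=\Lambda_0\exp\big(-2Lu_p(y)/r\big),\qquad \varphi_p(y,z)=\Lambda_p(y)g_p(y,z)+u_p(z)-u_p(y).$$
Here $\Lambda_0$ is so large that $\Lambda_p(y)\ge4b/(\alpha r)$ on $T\times P$. Define
$$\alpha'=r\Big/\Big(2+\sup_{T\times P}\Lambda_p(y)\Big)\in(0,\alpha].$$
The function $\varphi_p$ is convex in $z$ and Lipschitz on $P\times P$, uniformly in $p$. It is continuous in $(p,y)$, uniformly in $z$. By (3.4) and the choice of $\Lambda_0$, for $z\in P$ we have
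$$\varphi_p(x_p,z)\ge0\quad\text{if }\ell_p(z)<2\ \text{ or }\ x_p\in\mathrm S_\alpha(P,C_p).\tag{3.5}$$

Suppose that $y\in P$, $\ell_p(y)>0$, $z\in W$ and $\varphi_p(y,z)\le0$. We claim that
$$\varphi_p\big(y+t(z-y),z\big)\ge(1-t)\,\varphi_p(y,z)\qquad(0\le t\le1).\tag{3.6}$$
Indeed, $g_p(y,z)\le b\|z-y\|/\Lambda_p(y)\le r\|z-y\|/4$. So (3.3) gives $u_p(y)-u_p(z)\ge r\|z-y\|/2$. Write $y_t=y+t(z-y)$. The convexity of $u_p$ then yields
$$\Lambda_p(y_t)\ge e^{Lt\|z-y\|}\Lambda_p(y),\qquad u_p(z)-u_p(y_t)\ge(1-t)\big(u_p(z)-u_p(y)\big).$$
Together with (3.1), these inequalities prove (3.6).

*Step 2: a complete space of maps.* Given $\varepsilon$, set
$$\sigma=\frac{\varepsilon}{16b},\qquad\theta=\frac\sigma{2b},\qquad\kappa=\frac\theta{8b},\qquad\gamma=\frac{\kappa\varepsilon}2,$$
and define
$$\begin{aligned}
F_p(y,z)&=\max\big\{\varphi_p(y,z)+\varepsilon,\ \theta(\ell_p(z)-1)\big\},\\
V_p(y)&=\min_{z\in W}\big(F_p(y,z)+\kappa|z|^2\big)-\kappa u_p(y),\\
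m_p(y)&=\min\{\ell_p(y)-1,\,0\}.
\end{aligned}$$
By Lemma 3.2, the minimum is attained at a unique point $\zeta_p(y)$, which is continuous in $(p,y)$. The function $V_p(y)$ is jointly continuous, and it is Lipschitz in $y$ uniformly in $p$. Moreover,
$$\Big|V_p(y)-\min_{z\in W}F_p(y,z)\Big|\le2\kappa b=\theta/4.\tag{3.7}$$

Let $\mathcal M$ consist of the continuous maps $y:T\to P$ such that, for all $p$:

(i) $V_p(y_p)\ge\theta/2$;

(ii) $\min\{V_p(y_p),\sigma\}+2\sigma m_p(y_p)\ge0$;

(iii) $y_p=x_p$ if $V_p(x_p)\ge\sigma$.

This set is complete in the supremum distance. It contains $x$, because (3.5) gives $F_p(x_p,\cdot)\ge\theta$, and (3.4) gives $\ell_p(x_p)\ge2$.

Condition (ii) implies (b). If $x_p\in\mathrm S_\alpha(P,C_p)$, then (3.5) and (3.7) give $V_p(x_p)\ge\varepsilon-\theta/4\ge\sigma$. So (iii) implies (c).

Apply Theorem 1.1 to $J(y)=\max_p(\sigma-V_p(y_p))^+$. We obtain $y\in\mathcal M$ such that
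$$J(y')\ge J(y)-\tfrac\gamma2\|y'-y\|_\infty\qquad\text{for all } y'\in\mathcal M.\tag{3.8}$$

*Step 3: $J(y)=0$.* For $\tau\in(0,1]$, put
$$t_p=\tau(\sigma-V_p(y_p))^+,\quad z_p=\zeta_p(y_p),\quad y'_p=y_p+t_p(z_p-y_p),\quad z'_p=\zeta_p(y'_p).$$
The map $y':T\to P$ is continuous. Since $T$ is compact, $\max_p\|z'_p-z_p\|\to0$ as $\tau\downarrow0$. Hence all smallness requirements on $\tau$ below can be met independently of $p$.

If $t_p=0$, then $y'_p=y_p$. Fix $p$ with $t_p>0$, and omit the index $p$. Since $V(y)<\sigma$, we have $F(y,z)\le\sigma+\theta/4\le\varepsilon/2$. Therefore
$$u(z)-u(y)\le\varphi(y,z)\le-\varepsilon/2.$$
For small $\tau$, it follows that $\varphi(y,z')\le-\varepsilon/4$. Apply (3.6) to $y$ and $z'$, and note that $y'$ is at distance $t\|z-z'\|$ from $y+t(z'-y)$. Since $\varphi$ is Lipschitz, for small $\tau$ we get
$$\varphi(y',z')\ge\varphi(y,z')+t\varepsilon/8.\tag{3.9}$$
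In particular, $F(y',z')\ge F(y,z')$. By convexity, $u(y')\le u(y)-t\varepsilon/2$. Thus
$$V(y')=F(y',z')+\kappa|z'|^2-\kappa u(y')\ge V(y)+\gamma t.\tag{3.10}$$

Next we verify that
$$V(y')+2\sigma m(y')\ge V(y)+2\sigma m(y).\tag{3.11}$$

Suppose first that $\ell(z')\le1$. By (i) and (3.7), $F(y,z')>0$, so $F(y,z')=\varphi(y,z')+\varepsilon$. Then (3.9) improves (3.10) by the amount $t\varepsilon/8=2\sigma bt$. Since $m(y')\ge m(y)-bt$, inequality (3.11) follows.

Suppose now that $\ell(z')>1$. The function $m$ is concave and nonpositive, and $m(z')=0$. Hence
$$m(y')\ge(1-t)m(y)+t\,m(z)\ge m(y)-tb\|z-z'\|.$$
For small $\tau$ we have $2\sigma b\|z-z'\|\le\gamma$, and (3.11) follows from (3.10).

Finally, $V$ is Lipschitz and $t=\tau(\sigma-V(y))$, so $V(y')\le\sigma$ for small $\tau$. Therefore (3.11) shows that (ii) is preserved. Condition (i) is preserved by (3.10), and (iii) by the definition of $t_p$.

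We have shown that the map $y'$ belongs to $\mathcal M$ for small $\tau$, and that
$$J(y')\le(1-\gamma\tau)J(y),\qquad\|y'-y\|_\infty\le\tau J(y).$$
By (3.8), this forces $J(y)=0$.

*Step 4: proof of* (a). Let $z\in W$. Step 3 and (3.7) give
$$F_p(y_p,z)\ge\sigma-\theta/4>\theta b\ge\theta(\ell_p(z)-1).$$
So the maximum defining $F_p$ is attained by its first term, and $\varphi_p(y_p,z)>-\varepsilon$. Using (3.3), we obtain
$$(\Lambda_p(y_p)+2)\,g_p(y_p,z)\ge r\|z-y_p\|-\varepsilon.$$
This implies (a). $\square$

Hypothesis (3.3) asks for a function that decreases along improvements. Because of cycles, such a function need not exist on all of $P$. The proof of the main theorem needs it only near a small slice.

**Theorem 3.5.** *Let* (A) *and* (C) *hold. Then there are $\alpha>0$ and a norm continuous map $x:T\to P$ such that*
$$x_p\in\mathrm S_\alpha(P,C_p)\qquad\text{for all } p\in T.$$
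*Moreover, given a continuous map $x^0:T\to P$ and $\alpha_0>0$, one can choose $\alpha$ and $x$ so that $x_p=x^0_p$ whenever $x^0_p\in\mathrm S_{\alpha_0}(P,C_p)$.*

*Proof.* It suffices to prove the second statement, since $x^0$ may be taken constant. Let $T_0=\{p:x^0_p\in\mathrm S_{\alpha_0}(P,C_p)\}$. Call a continuous map $x:T\to P$ *admissible* if it agrees with $x^0$ on $T_0$.

We say that $x$ *avoids* a closed convex set $Q\subset P$ if, for some $\alpha>0$, the closed sets
$$T_1=\{p:x_p\in\mathrm S_\alpha(P,C_p)\},\qquad T_2=\{p:g_p(x_p,z)\ge\alpha\ \text{ for all } z\in Q\}\tag{3.12}$$
cover $T$. We may always take $\alpha\le\min\{\alpha_0,1\}$, so that $T_0\subset T_1$ for admissible $x$.

If $Q=P$, then $T_2=\emptyset$, because $g_p(x_p,x_p)=0$. So we must show that some admissible map avoids $P$. Suppose that none does.

*Step 1: a minimal set that cannot be avoided.* Let $x$ avoid $Q$. For $p\in T_2$, the set $\{z\in P:g_p(x_p,z)\le\alpha/2\}$ is nonempty, convex, weakly compact and disjoint from $Q$. By continuity and the compactness of $T_2$, there are finitely many open sets $U_j$ covering $T_2$, and nonempty weakly compact convex sets $Z_j\subset P\setminus Q$, such that
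$$\{z\in P:g_p(x_p,z)\le\alpha/4\}\subset Z_j\qquad\text{for } p\in U_j.\tag{3.13}$$

If $Q$ is the intersection of a chain of closed convex subsets of $P$, then by weak compactness some member of the chain misses every $Z_j$. By (3.13), $x$ avoids that member.

Thus the family of closed convex subsets of $P$ that no admissible map avoids is stable under intersections of chains. It contains $P$, so Zorn's lemma gives a minimal member $Q$. This set is nonempty, because $x^0$ avoids $\emptyset$.

*Step 2: removing a slice.* Let $v$ be a denting point of $Q$, and take $r$, $\rho$ and $a_p$ from Lemma 3.1(b). The set
$$Q'=\operatorname{cl}\operatorname{conv}\{z\in Q:\|z-v\|\ge\rho/2\}$$
is a proper subset of $Q$. Hence some admissible map $x$ avoids $Q'$. From now on, $\alpha$, $T_1$, $T_2$, $U_j$ and $Z_j$ refer to $x$ and $Q'$. The set $T_2$ is nonempty, since otherwise $x$ would avoid $Q$.

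By strict separation, for each $j$ there is a continuous affine function that is at most $-1$ on $Q'$ and at least $2$ on $Z_j$. If $Q'=\emptyset$, take the constant $2$. Combine these functions by a partition of unity on $T_2$ subordinate to the $U_j$. We obtain a continuous family $(\ell_p)_{p\in T_2}$ such that $\ell_p\le-1$ on $Q'$ and (3.4) holds with $\alpha/4$ in place of $\alpha$.

Choose $s\in(0,\rho/4]$ so that every $\ell_p$ has Lipschitz constant at most $1/(2s)$. Put
$$W=\{z\in P:\operatorname{dist}(z,Q)\le s\},\qquad u_p=a_p+\frac2s\operatorname{dist}(\cdot,W).$$
For $p\in T_2$ and $y\in P$, we have
$$\ell_p(y)>0\ \text{ and }\ \operatorname{dist}(y,W)\le s\quad\Longrightarrow\quad\|y-v\|\le\rho.\tag{3.14}$$
Indeed, a point $q\in Q$ nearest to $y$ satisfies $\|q-y\|\le2s$. So $\ell_p(q)>-1$, whence $q\notin Q'$ and $\|q-v\|<\rho/2$.

We can now check (3.3). If $\operatorname{dist}(y,W)\le s$, it follows from (3.14) and (3.2). Otherwise its left-hand side is at most $1-2+1=0$.

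*Step 3: avoiding $Q$.* Apply Proposition 3.4 on $T_2$, with the constant $\alpha/4$. It gives $\alpha'\le\alpha/4$. Choose $\varepsilon\in(0,1)$ so small that
$$12(c+L)\sqrt\varepsilon\le\alpha' r,\qquad\sqrt\varepsilon<s/2,\qquad\varepsilon+(L+1)\sqrt\varepsilon\le\alpha's/4.$$
Let $(y_p)_{p\in T_2}$ be the corresponding map.

If $y_p\in W$, then (3.14) allows us to apply Lemma 3.3 with the constant $\alpha'$. This gives a point $\hat y_p$. By Lemma 3.2, it is continuous in $p$ on the closed set $\{p\in T_2:y_p\in W\}$. For $p\in T_2$, define
$$x'_p=y_p+\chi_p(\hat y_p-y_p),\qquad\chi_p=\min\Big\{1,\Big(2-\frac2s\operatorname{dist}(y_p,Q)\Big)^+\Big\},$$
where $x'_p=y_p$ if $\chi_p=0$. This is a continuous map from $T_2$ to $P$, and $\|x'_p-y_p\|\le\sqrt\varepsilon$.

On $T_1\cap T_2$ we have $x'_p=x_p$, by Proposition 3.4(c) and the last assertion of Lemma 3.3. Setting $x'=x$ on $T_1$ therefore gives an admissible map on $T$. It remains to examine the parameters $p\in T_2$.

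If $\operatorname{dist}(y_p,Q)\le s/2$, then $x'_p=\hat y_p\in\mathrm S_{\alpha'r/4}(W,C_p)$ and $\operatorname{dist}(x'_p,Q)<s$. Every segment from $x'_p$ to a point of $P$ thus begins in $W$. By positive homogeneity, $x'_p\in\mathrm S_{\alpha'r/4}(P,C_p)$.

If $\operatorname{dist}(y_p,Q)\ge s/2$, then for all $z\in Q$,
$$g_p(x'_p,z)\ge\alpha's/2-\varepsilon-(L+1)\sqrt\varepsilon\ge\alpha's/4.$$

Hence $x'$ avoids $Q$, which contradicts the choice of $Q$. $\square$

The continuity of the selection lets us drop consistency for any part of the ordering that depends on the point through the weak topology.

**Corollary 3.6.** *Let* (A) *hold, and let* (C) *hold with $T=P$ in its weak topology. Then some $y\in P$ belongs to $\mathrm S(P,C_y)$. That is, $P$ has a super minimal element for the possibly inconsistent ordering map $y\mapsto C_y(y)$.*

*Proof.* The selection $x:P\to P$ of Theorem 3.5 is continuous for the weak topology. It has a fixed point by the Schauder–Tychonoff theorem. $\square$

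Corollary 3.6 contains two extreme cases. One is a single consistent map satisfying (B). The other is an arbitrary $\Delta$-continuous map with closed convex well-based cone values on a norm compact convex set.

## 4. Density, connectedness and optimality conditions for minimal solutions

We now consider a single ordering map $C$. We keep the notation of Section 3 and omit the parameter. The first result is a theorem of Arrow–Barankin–Blackwell type.

**Theorem 4.1.** *Let* (A) *and* (B) *hold, and let $C$ be consistent. Then $\mathrm S(P,C)$ is norm dense in $\mathrm M(P,C)$.*

*Proof.* Let $v\in\mathrm M(P,C)$, and take $a$, $r$ and $\rho$ from Lemma 3.1(b). Fix $\eta>0$ with $7\eta/r<\rho$. Put
$$h(w)=a(w)+\tfrac r2\|w\|,\qquad W=\{z\in P:\|z-v\|\le\rho,\ h(z-v)\le0\},$$
and let $\ell(z)=3+a(z-v)/\eta$.

We apply Proposition 3.4 with $W$ in place of $P$, with $K=0$, and with $x=v$. Hypothesis (3.3) follows from (3.2). Since $v$ is minimal, the weakly lower semicontinuous function $g(v,\cdot)$ is positive on the weakly compact set $W\cap\{\ell\le2\}$. So (3.4) holds for some $\alpha\in(0,1]$.

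For each $\varepsilon$, the proposition gives $y\in W$ with $\ell(y)\ge1/2$. Then $a(y-v)\ge-3\eta$, and $h(y-v)\le0$ yields $\|y-v\|\le6\eta/r$. For small $\varepsilon$, Lemma 3.3 provides $\hat y\in\mathrm S_{\alpha'r/4}(W,C)$ with $\|\hat y-v\|\le7\eta/r$.

Let $w\in P-\hat y$. If $h(w)\le0$, then $\hat y+tw\in W$ for small $t>0$, because $h$ is sublinear. Hence $\delta(\hat y,w)\ge\alpha'r\|w\|/4$. If $h(w)>0$, then (3.2) gives $\delta(\hat y,w)\ge r\|w\|/4$. Thus $\hat y\in\mathrm S(P,C)$. Since $\eta$ can be arbitrarily small, the theorem follows. $\square$

**Theorem 4.2.** *Let $Y$ be a Banach space, and let* (B) *hold. The following statements are equivalent.*

(a) *Every minimal element of every subset of $Y$ is nondominated; that is, $C$ is consistent.*

(b) *For every nonempty weakly compact convex set $P\subset Y$, the set $\mathrm S(P,C)$ is nonempty, norm path connected and norm dense in $\mathrm M(P,C)$.*

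(c) *For every such $P$, the set $\mathrm M(P,C)$ is nonempty and norm connected.*

(d) *For every closed segment $P\subset Y$, the set $\mathrm M(P,C)$ is connected.*

*Proof.* Assume (a). Theorem 3.5 with a single parameter shows that $\mathrm S(P,C)\ne\emptyset$, and Theorem 4.1 gives density. Any two points $y_0,y_1\in\mathrm S(P,C)$ lie in a common set $\mathrm S_{\alpha_0}(P,C)$. Apply Theorem 3.5 with
$$T=[0,1],\qquad C_p=C,\qquad x^0_p=(1-p)y_0+py_1.$$
The resulting map is a path in $\mathrm S(P,C)$ from $y_0$ to $y_1$. This proves (b).

A set with a dense connected subset is connected, so (b) implies (c). Clearly (c) implies (d).

Suppose that (a) fails, and take $d\in C(y)\setminus C(y+d)$. Then $d\neq0$. Since $C(y)$ is closed and pointed, $\operatorname{dist}(-d,C(y))>0$. By continuity, $-d\notin C(y-\eta d)$ for some $\eta>0$. Both endpoints of the segment $[y-\eta d,\,y+d]$ are therefore minimal in it, while the intermediate point $y$ is not. So (d) fails. $\square$

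Finally, let $X$ be a Banach space, $\Omega\subset X$ and $f:X\to Y$. Consider the problem
$$\text{(VVOP)}\qquad\text{minimize } f(x)\ \text{ over } x\in\Omega\ \text{ for the ordering map } C.$$
A point $\bar x\in\Omega$ is a minimal or nondominated solution if $f(\bar x)$ has the corresponding property in $f(\Omega)$. Put $C_0=\bigcap_{y\in Y}C(y)$. The map $f$ is *$C_0$-convex* if
$$(1-t)f(x)+tf(x')-f\big((1-t)x+tx'\big)\in C_0\qquad(x,x'\in X,\ 0\le t\le1).$$
Below, $\partial$ and $N(\cdot\,;\Omega)$ are the subdifferential and the normal cone of convex analysis.

**Theorem 4.3.** *Let $Y$ be a Banach space, let* (B) *hold, and let $C$ be consistent. Let $\Omega$ be nonempty, convex and weakly compact. Suppose that $f$ is continuous and $C_0$-convex, and that $f(\Omega)$ is relatively weakly compact. Then there are $\bar x\in\Omega$ and $v^*\in Y^*$ such that*
$$0\in\partial(v^*\circ f)(\bar x)+N(\bar x;\Omega),\qquad v^*(d)\ge\|d\|\quad\text{for all } d\in C(f(\bar x)).\tag{4.1}$$
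*Every such $\bar x$ is both a minimal and a nondominated solution of* (VVOP). *The values $f(\bar x)$ of these solutions form a path connected dense subset of $\mathrm M(f(\Omega),C)$.*

*Proof.* By Krein's theorem, $P=\operatorname{cl}\operatorname{conv}f(\Omega)$ is weakly compact. The set $\{(x,y):x\in\Omega,\ y\in f(x)+C_0\}$ is closed and convex, hence weakly closed. Since $\Omega$ is weakly compact, its projection $f(\Omega)+C_0$ is closed and convex. Therefore
$$f(\Omega)\subset P\subset f(\Omega)+C_0.$$

We claim that $\mathrm M(P,C)=\mathrm M(f(\Omega),C)$. If $y=f(x)+d$ is minimal in $P$, with $x\in\Omega$ and $d\in C_0$, then $d=0$. So $y$ is a minimal element of $f(\Omega)$. Conversely, let $y$ be minimal in $f(\Omega)$, and let $z=f(x)+d\in P\cap(y-C(y))$ with $x\in\Omega$ and $d\in C_0$. Then $f(x)\in y-C(y)$, so $f(x)=y$. Hence $d\in C(y)\cap(-C(y))=\{0\}$, and $z=y$. This proves the claim.

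If $v^*$ satisfies the second condition in (4.1), then $v^*\circ f$ is convex and continuous. The first condition then says exactly that $f(\bar x)$ minimizes $v^*$ over $f(\Omega)$, or equivalently over $P$. By Proposition 2.3(b) and the claim, the values $f(\bar x)$ of the solutions of (4.1) are precisely the elements of $\mathrm S(P,C)$. All assertions now follow from Theorem 4.2 and Proposition 2.3(a). $\square$

**Remark 4.4.** Condition (4.1) has the form of the multiplier rule in [18, Theorem 3.7], without the term $\sqrt\varepsilon B_{X^*}$. Its multiplier is strictly positive on the cone at the solution itself, and no approximate solution is assumed to exist. On the other hand, [18] allows nonconvex problems and ordering sets that are not cones. Example 2.5(a) shows that existence fails for nonconvex feasible sets. We do not know whether Theorem 4.2 remains true for pointed cones without bounded bases, or for ordering maps that are merely $\Delta$-continuous.
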